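# A SHORT PROOF OF THE CHARACTERIZATION AND ENUMERATION OF MAXIMAL COVERS

Claude

*Autonomous unpublished manuscript*

**Resumen**

Se da una demostración breve y autocontenida de la caracterización de los cubrimientos maximales implicados por una restricción de tipo mochila 0-1 no redundante, con coeficientes positivos que no superan su término independiente. De ella se deducen la validez del procedimiento enumerativo de Muñoz y su criterio para cubrimientos minimales consecutivos y alternantes, que se reduce a una doble desigualdad.

**Palabras clave:** Cubrimientos maximales, cubrimientos fuertes, restricciones de tipo mochila, dominancia

**Abstract**

We give a short, self-contained proof of the characterization of the maximal covers implied by a non-redundant 0-1 knapsack constraint whose coefficients are positive and do not exceed its right-hand side. The proof determines the coefficients of a dominating cover by evaluating it at a few 0-1 points. We deduce the correctness of Muñoz's enumerative procedure and Muñoz's maximality criterion for consecutive minimal covers and alternates. That criterion reduces to one double inequality, which remains true when any index of the consecutive cover is exchanged for any smaller index of the constraint outside it.

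**Keywords:** Maximal covers, strong covers, knapsack constraints, dominance

**Mathematics Subject Classification:** 90C10, 90C05

## 1 Introduction

Let a 0-1 program with variables $\{x_j\}_{j\in J}$ contain the knapsack constraint

$$\sum_{j\in J_0}a_jx_j\le b, \tag{1}$$

where $J_0=\{1,\dots,n_0\}\subseteq J$ and $0<a_1\le\dots\le a_{n_0}\le b<\sum_{j\in J_0}a_j$. These assumptions hold throughout the paper.

The LP relaxation of the program can be tightened with *covers*, which are inequalities with coefficients in $\{-1,0,1\}$. Among the covers implied by (1), it is enough to use the *maximal* ones, those that no other implied cover dominates.

Muñoz [9] obtained two main results on maximal covers. The first is a procedure that lists them all [9, Algorithm 1]. The second decides which of the covers built from a consecutive minimal cover and an alternate are maximal [9, Theorem 4]; it continues the work in [3, 7]. Both depend on a characterization of maximal covers [9, Theorems 1 and 2] and on five propositions, whose proofs are left to [4, 8]. Even with these granted, the second result takes three further lemmas and a proposition.

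Here the characterization and both results are proved from the definitions, under the same hypotheses. The argument looks only at the *head* of a cover, that is, its first $d+1$ indices when its right-hand side is $d$. Whether the cover is implied, and whether it is maximal, can both be read from the head. No general criterion for one cover to dominate another is needed. Negative coefficients and variables absent from (1) are handled by the same computation as all the others.

The characterization itself is not new. Its condition is the classical one defining *strong covers*, see [1, 2, 5, 10], and our test points are of the kind used in the facet proofs of [1, 10]. Glover and Sherali [6] generate the non-dominated members of a wider class of cover inequalities. As we recall it, they use a theorem on pairwise dominance to reduce non-dominance to two local changes, and the same two changes appear in the necessity part of our Theorem 1. The full texts of these works and of [4, 8] were not at hand, so our step-by-step comparison is with [9] only. No result from any of them is used below.

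Section 2 fixes the terminology and characterizes maximal covers. Section 3 justifies the enumerative procedure. Section 4 treats consecutive minimal covers and alternates, and Section 5 contains some closing remarks.

## 2 Covers. Definitions and characterization

We give the variables outside $J_0$ non-positive indices and set $a_j=0$ for them, so that $a_j$ is non-decreasing on all of $J$. For $S\subseteq J$ and a vector $\pi$, let $X(S)=\sum_{j\in S}x_j$ and $\pi(S)=\sum_{j\in S}\pi_j$. We write $S+j$ for $S\cup\{j\}$, $S-j$ for $S\setminus\{j\}$, and $[s,t]$ for $\{s,\dots,t\}$. A set $S$ *fits* if $a(S)\le b$.

Definitions 1 and 2 are those of [9], with each cover identified with the inequality that it induces.

**Definition 1.** *A **cover** is an inequality $X(C^+)-X(C^-)\le k_C-|C^-|$, where $C^+,C^-\subseteq J$ are disjoint and $k_C$ is an integer with $1\le k_C\le|C^+|+|C^-|$.*

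Every cover thus has the form $\pi x\le d$, with $\pi\in\{-1,0,1\}^J$ and $d$ an integer.

**Definition 2.** *A cover $\pi x\le d$ is **implied** by (1) if $\pi(S)\le d$ for every set $S$ that fits. One inequality **dominates** another if every point of $[0,1]^J$ satisfying the first satisfies the second. An implied cover is **maximal** if no other implied cover dominates it.*

**Definition 3.** *Let $F\subseteq J$ and let $d$ be an integer with $0\le d<|F|$. The **head** of the inequality $X(F)\le d$ is the set of the $d+1$ smallest indices of $F$.*

**Lemma 1.** *Let $d$ be an integer with $0\le d<|F|$. Then $X(F)\le d$ is an implied cover if and only if its head does not fit.*

**Proof.** A head that fits gives a feasible point violating the inequality. If the head does not fit, neither does any subset of $F$ with more than $d$ elements, since such a subset weighs at least as much. Moreover $d\ge1$ in this case, because single indices fit. ∎

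**Theorem 1.** *A cover is maximal if and only if it has the form $X(F)\le d$, with $0\le d<|F|$, and its head $H$ satisfies the following conditions, where $s=\min H$ and $t=\max H$:*

*(a) $H$ does not fit.*

*(b) $H-s$ fits.*

*(c) $H-t+j$ fits for every $j\in J\setminus F$.*

**Proof.** ($\Rightarrow$) Let $\pi x\le d$ be maximal and let $F=\{j\mid\pi_j=1\}$. We have $d<|F|$, since otherwise the cover would hold on all of $[0,1]^J$ and be dominated by $X(J_0)\le n_0-1$. If $S$ fits, so does $S\cap F$, and hence $|S\cap F|=\pi(S\cap F)\le d$. It follows that $d\ge0$ and that the head of $X(F)\le d$ satisfies (a). By Lemma 1, $X(F)\le d$ is an implied cover. It dominates $\pi x\le d$, so the two coincide.

If (b) fails, consider $X(F-s)\le d-1$, whose head is $H-s$. If (c) fails for $j$, consider $X(F+j)\le d$, whose head is $H$ or $H-t+j$. In either case Lemma 1 gives another implied cover dominating $X(F)\le d$, which is impossible.

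($\Leftarrow$) By (a) and Lemma 1, $X(F)\le d$ is implied. Let $\pi x\le e$ be an implied cover that dominates it. Then

$$\pi(S)\le e\ \text{ if } S\text{ fits},\qquad \pi(S)\ge e+1\ \text{ if }|S\cap F|>d.$$

- Let $j\in H$. By (b), $H-j$ fits, so $e+1\le\pi(H)=\pi(H-j)+\pi_j\le e+1$. Hence $\pi_j=1$ and $\pi(H)=e+1$. As this holds for all $j\in H$, we get $e=d$.
- Let $j\in F\setminus H$. Then $d+\pi_j=\pi(H-t+j)\ge d+1$, so $\pi_j=1$.
- Let $j\notin F$. By (c), $d+\pi_j=\pi(H-t+j)\le d$. Also $d+1+\pi_j=\pi(H+j)\ge d+1$. So $\pi_j=0$.

Therefore $\pi x\le e$ is the cover $X(F)\le d$ itself. ∎

We now restate Theorem 1 in the language of [9].

**Definition 4.** *A set $C$ is a **minimal cover** if it does not fit and $C-j$ fits for all $j\in C$. Its **extension** is $E(C)=C\cup\{j\in J_0\mid j>\max C\}$.*

A minimal cover contains no index of weight zero, so it lies in $J_0$. In [9] it is also required to induce an implied cover $X(C)\le k_C$ with $k_C<|C|$. This is the same notion, since the sets $C-j$ force $k_C=|C|-1$.

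**Corollary 1** ([9, Theorems 1 and 2]).

*(1) Every maximal cover has the form $X(E(C))\le|C|-1$ for a minimal cover $C$, and no other minimal cover has the same extension.*

*(2) Let $C$ be a minimal cover and let $t=\max C$. Then $X(E(C))\le|C|-1$ is maximal if and only if either $E(C)=J_0$, or $E(C)\ne J_0$ and $C-t+g$ fits for $g=\max(J_0\setminus E(C))$.*

**Proof.** (1) Conditions (a) and (b) say that $H$ is a minimal cover. Conditions (a) and (c) give $a_j<a_t$, and so $j<t$, for every $j\notin F$. Hence $F=E(H)$. Two minimal covers with the same extension are initial segments of it, so one contains the other and they are equal.

(2) The head is $C$, so (a) and (b) hold. Condition (c) holds for $j\notin J_0$, because $a_j=0$ and $C-t$ fits. For $j\in J_0\setminus E(C)$ it suffices to check the largest index, if there is one. ∎

## 3 Enumeration of all maximal covers

Let $\underline k$ be the largest $l\in[1,n_0-1]$ such that $[n_0-l+1,n_0]$ fits. Let $\overline k$ be the largest $l\in[1,n_0-1]$ such that $[2,l+1]$ fits. Let $L_d$ be the list of the $(d+1)$-element subsets of $J_0$ that do not fit, each written in increasing order, with the list ordered lexicographically.

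The following procedure is Algorithm 1 of [9], with its steps grouped. The bounds $\underline k,\overline k$ and the stopping rule are due to Muñoz.

**Algorithm 1.** For $d=\underline k,\dots,\overline k$, carry out the following round.

**Step 1.** Put $j_0=0$. For $i=1,\dots,d+1$, let $j_i$ be the least $j\in J_0$ with $j>j_{i-1}$ and

$$\sum_{h=1}^{i-1}a_{j_h}+a_j+a([n_0-d+i,n_0])>b.$$

Put $C=\{j_1,\dots,j_{d+1}\}$.

**Step 2.** If $C$ is a minimal cover and satisfies the condition of Corollary 1(2), output $X(E(C))\le d$.

**Step 3.** If $C$ is an interval, end the round. Otherwise, replace $C$ by its successor in $L_d$ and return to Step 2.

**Theorem 2.** *Algorithm 1 terminates, and it outputs exactly the maximal covers implied by (1), each of them once.*

**Proof.** For $1\le d<n_0$, the heaviest $(d+1)$-element set $[n_0-d,n_0]$ fails to fit precisely when $d\ge\underline k$. So in each round $L_d$ contains an interval. Let $I_d=[u,u+d]$ be the first one.

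Step 1 finds the first member of $L_d$. Indeed, a choice of the first $i$ indices that leaves room for $d+1-i$ more can be completed to a member of $L_d$ if and only if its heaviest completion, by $[n_0-d+i,n_0]$, does not fit. Step 1 takes the least such choice each time. The round therefore examines the members of $L_d$ up to and including $I_d$, once each. By Corollary 1, the outputs are maximal and distinct.

Conversely, let $X(F)\le d$ be maximal. Its head $H$ is a minimal cover with $E(H)=F$, and it passes the test of Step 2. Since $H$ does not fit, $H\in L_d$ and $d\ge\underline k$. Since $H-\min H$ is a $d$-element subset of $[2,n_0]$ that fits, $d\le\overline k$.

If $H$ precedes $I_d$, it is examined. If not, then $\min H\ge u$ and $F\subseteq[u,n_0]$. The cover $X([u,n_0])\le d$, which is implied by Lemma 1, then dominates $X(F)\le d$. By maximality the two coincide, so $H=I_d$ and $H$ is again examined. ∎

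**Example 1.** *For the constraint*

$$2x_1+3x_2+4x_3+6x_4\le10$$

*we have $\underline k=\overline k=2$, and $L_2$ consists of $\{1,2,4\}$, $\{1,3,4\}$ and $\{2,3,4\}$. All three sets pass Step 2, so the maximal covers are*

$$x_1+x_2+x_4\le2,\qquad x_1+x_3+x_4\le2,\qquad x_2+x_3+x_4\le2.$$

## 4 Maximal covers from consecutive minimal covers and alternates

A minimal cover is *consecutive* if it is an interval $C=[s,t]$. Its extension is then $[s,n_0]$. If $s>1$, let $\underline C=[s-1,t-1]$.

**Theorem 3.** *Let $C=[s,t]$ be a consecutive minimal cover.*

*(1) $X(E(C))\le|C|-1$ is maximal if and only if $s=1$, or $s>1$ and $\underline C$ fits.*

*(2) Let $1\le l<s$ and $k\in C$. Then $X(E(C)-k+l)\le|C|-1$ is a maximal cover if and only if*

$$a_k<a(C)+a_l-b\le a_t. \tag{2}$$

**Proof.** (1) Apply Corollary 1(2), where $g=s-1$ if $s>1$.

(2) We apply Theorem 1. The head is $H=C-k+l$, and the largest index outside $E(C)-k+l$ is $k$. Condition (a) is the left inequality in (2). Condition (b) holds because $H-l=C-k$.

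If $k<t$, condition (c) says that $H-t+k=C-t+l$ fits, which is the right inequality in (2). If $k=t$, then (2) is false, and (a) and (c) cannot both hold because $a_k\ge a_{\max H}$. ∎

Claim (1) is Theorem 3 of [9]. Theorem 4 of [9] is a special case of claim (2), and its statement needs two more sets.

**Definition 5.** *For a non-empty set $C\subseteq J_0$ with $s=\min C$, let*

$$\alpha(C)=\{l\in J_0\mid l<s,\ a_l+a(C-s)>b\},\qquad m(C)=\{k\in C\mid a_k=a_s\}.$$

*The set $\alpha(C)$ is called the **alternate** of $C$.*

**Corollary 2** ([9, Theorem 4]). *Let $C=[s,t]$ be a consecutive minimal cover, let $l\in\alpha(C)$ and let $k\in m(C)$. Then $X(E(C)-k+l)\le|C|-1$ is a maximal cover if and only if one of the following holds:*

*(1) $\underline C$ fits.*

*(2) $\underline C$ does not fit and $l\notin\alpha(\underline C)\cup\{s-1\}$.*

**Proof.** Since $a_k=a_s$ and $l\in\alpha(C)$, we have $a_k<a(C)+a_l-b$. By Theorem 3, the cover is therefore maximal if and only if

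$$a_l+a([s,t-1])\le b.$$

If $\underline C$ fits, this holds because $a_l\le a_{s-1}$. If $\underline C$ does not fit, it fails for $l=s-1$, and for $l<s-1$ it fails exactly when $l\in\alpha(\underline C)$. ∎

**Note.** Every cover in Theorem 3 has $n_0-s+1$ variables and right-hand side $t-s$, so it determines $C$. Different consecutive minimal covers thus never yield the same maximal cover, which is Proposition 9 of [9].

**Example 2.** *In Example 1 the only consecutive minimal cover is $C=\{2,3,4\}$, with $\alpha(C)=\{1\}$ and $m(C)=\{2\}$. For $l=1$, condition (2) of Theorem 3 reads $a_k<5\le6$, so it holds for $k=2$ and $k=3$. The choice $k=3$ gives the maximal cover $x_1+x_2+x_4\le2$. Corollary 2 does not reach it, since $3\notin m(C)$.*

## 5 Conclusions

For a knapsack constraint of the form (1), three conditions on the head of a cover decide whether it is maximal. Their proof uses only Lemma 1 and the values of a competing cover at the head and at sets obtained from it by one deletion, insertion or exchange. This gives the four theorems of [9] and the correctness of its enumerative procedure without the results imported there from [4, 8]. The criterion for alternates becomes a substitution into Theorem 1, and the restriction $k\in m(C)$ turns out to be unnecessary. We have not revisited the implementation of that criterion in [9, Algorithm 2] or the computational experiments of [9].

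## References

[1] Balas, E. (1975) "Facets of the knapsack polytope", *Mathematical Programming* **8**: 146–164.

[2] Balas, E.; Jeroslow, R. (1972) "Canonical cuts on the unit hypercube", *SIAM Journal on Applied Mathematics* **23**(1): 61–69.

[3] Dietrich, B.L.; Escudero, L.F.; Garín, A.; Pérez, G. (1993) "$O(n)$ procedures for identifying maximal cliques and non-dominated extensions of consecutive minimal covers and alternates", *Top* **1**(1): 139–160.

[4] Escudero, L.F.; Muñoz, S. (2002) "On characterizing maximal covers", *Investigación Operacional*.

[5] Glover, F. (1973) "Unit-coefficient inequalities for zero-one programming", Management Science Report, University of Colorado, Boulder.

[6] Glover, F.; Sherali, H.D. (2008) "Second-order cover inequalities", *Mathematical Programming* **114**: 207–234.

[7] Muñoz, S. (1995) "A correction of the justification of the Dietrich-Escudero-Garín-Pérez $O(n)$ procedures for identifying maximal cliques and non-dominated extensions of consecutive minimal covers and alternates", *Top* **3**(1): 161–165.

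[8] Muñoz, S. (1999) *Reforzamiento de Modelos en Programación Lineal 0-1.* Tesis Doctoral, Universidad Complutense de Madrid, Madrid.

[9] Muñoz, S. (2003) "An enumerative procedure for identifying maximal covers", *Revista de Matemática: Teoría y Aplicaciones* **10**(1–2): 173–186.

[10] Wolsey, L.A. (1975) "Faces for a linear inequality in 0-1 variables", *Mathematical Programming* **8**: 165–178.
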